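# The Optimal Aperture Size of Overlapped Chunked Codes over Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary chunked codes (CC) and overlapped chunked codes (OCC) that send $k$ packets over a line of $l$ links. The schedule has capacity at least $(1+\lambda)k$ and is arbitrary, but independent of the code's random choices. The previous analysis of OCC with overlap parameter $\tau$ required chunks of size $\Omega(\tau(l/\lambda)^3\ln(l\tau/\lambda\epsilon))$ and relied on an unproved conjecture. We remove the conjecture and find the optimal order. Let $l\ge2$, $0<\lambda\le1$, and let $\epsilon$ be below an absolute constant. As $k\to\infty$, the smallest chunk size with worst-case packet error rate at most $\epsilon$ is $\Theta(\tau l/\lambda^2+\lambda^{-1}\ln(1/\epsilon))$ for OCC with $\tau\ge2$, and $\Theta((l+\ln(1/\epsilon))/\lambda^2)$ for CC. For fixed $\lambda$, we also find the exact decoding threshold of long networks, and the exact error exponent when $\tau$ is fixed and the chunks are much larger than $l$.

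## I. Introduction

Random linear network coding delivers a file over a packet network without knowing which transmissions will succeed. Its cost per packet, however, grows with the length of the file. Chunked codes [1] avoid this by mixing only packets from the same chunk, so that the cost is governed by the chunk size, or *aperture*, $\alpha$. Overlapped chunked codes [2], [3] let chunks share packets, so that a well-served chunk can help a poorly served one. The basic question is how small $\alpha$ can be, given the network length $l$, the overhead $\lambda$ and the error rate.

For arbitrary schedules, the best answer known to us is that of Heidarzadeh and Banihashemi [4], [5]. For CC, they obtain error rate $\epsilon$ with $\alpha=\Omega((l/\lambda)^3\ln(l/\lambda\epsilon))$. Their main results [4, Theorems 3 and 4] concern OCC in which each packet lies in $\tau$ chunks, and require
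$$\alpha=\Omega\big(\tau(l/\lambda)^3\ln(l\tau/\lambda\epsilon)\big).\tag{1}$$
They locate an upper bound on the packet error rate between $\epsilon^{\chi+\tau-1}$ and $\epsilon^2$, where $\chi$ is a constant exceeding $(\tau-1)/\lambda$. The argument assumes an extension of a conjecture of Studholme and Blake [6] on banded random matrices.

Later work treats other settings. For CC under Bernoulli losses, apertures log-linear in $l$ suffice [7]. Batched sparse codes [8] and expander chunked codes [9] are designed for a given distribution of the ranks with which chunks arrive. Dietzfelbinger and Walzer [10] analyze banded binary systems with independently placed rows, with no network involved.

Write $s=\alpha/\tau$, and let $\gamma=\alpha-s$ be the overlap. Our contributions are as follows.

- For $\lambda\le1$ and $\alpha\ge40\tau l/\lambda^2$, we prove that the packet error rate is at most $1.1e^{-\lambda\gamma/2-\lambda^2s/12}+e^{-\lambda^2k/12}$ (Theorem 2). This holds for finite $k$ and every schedule of capacity at least $(1+\lambda)k$, including those that reorder packets. No conjecture is used.
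- We prove lower bounds that match in order. For $l\ge2$, $\lambda\le1$, small $\epsilon$ and $k\to\infty$, they determine the optimal aperture up to absolute constants (Theorem 5). Overlap lowers the coefficient of $\ln(1/\epsilon)$ from $\lambda^{-2}$ to $\lambda^{-1}$, and multiplies the term $l/\lambda^2$ by $\tau$.
- For fixed $\lambda,\tau$ and $l=o(\alpha)$, we find the exact error exponent, and the exact constant in the aperture of order $\ln k$ needed to recover the whole message (Theorem 6).
- For fixed $\lambda$, with $k\to\infty$ and then $l\to\infty$, we show that the worst-case packet error rate jumps from $1$ to $0$ at $\alpha=\kappa^*(\lambda)\tau l$. The constant is explicit, and $\kappa^*(\lambda)\sim4/\lambda^2$ as $\lambda\to0$ (Theorem 7).

Several tools come from earlier work. Treating innovative packets as customers in tandem queues goes back to [11], [12]. The stationarity in Lemma 2 is a discrete-time Burke theorem, as in [13]. The change of measure in that lemma adapts the proof by Emrah, Janjigian and Seppäläinen [14] of an identity of Rains. The negative half of Theorem 7 uses the law of large numbers for the particle system $q$-TASEP [15]–[17].

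## II. Model and Problem Statement

The network has nodes $0,\dots,l$, and link $i$ leads from node $i-1$ to node $i$. Node $0$ is the source and node $l$ is the sink. A *schedule* lists the departure and arrival times of the successful transmissions. It is fixed before the code makes its random choices. Its *capacity* $n$ is the largest number of time-respecting paths from source to sink that share no transmission. We assume $n\ge(1+\lambda)k$, with $\lambda>0$.

The $k=qs$ message packets form $q$ *blocks* of size $s$, indexed by $\mathbb Z_q$. An *arc* is a set of cyclically consecutive blocks. For an integer $1\le\tau<q$, chunk $\omega$ is the arc $\{\omega,\dots,\omega+\tau-1\}$. The case $\tau=1$ is CC. We put
$$\alpha=\tau s,\qquad\gamma=(\tau-1)s,\qquad\mu=(1+\lambda)s.$$

Each transmission receives an independent uniform *label* $\omega\in\mathbb Z_q$, and is then called an $\omega$-packet. At the source, it is a uniformly random binary combination of the message packets in chunk $\omega$. At an interior node, it is a uniformly random binary combination of the $\omega$-packets received so far. The zero combination is allowed.

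The sink solves all its equations together. Let $K\subseteq\mathbb F_2^k$ be the kernel of its coefficient matrix. Packet $j$ is recoverable exactly when the unit vector $e_j$ is in the row space, that is, when $x_j=0$ for all $x\in K$. A block is *bad* if it contains an unrecoverable packet.

We write PER and BER for the expected fractions of unrecoverable packets and of bad blocks, and $\mathrm{MER}=\Pr[K\ne\{0\}]$ for the message error rate. Then
$$\mathrm{BER}/2\le\mathrm{PER}\le\mathrm{BER}.\tag{2}$$
For the first inequality, note that the law of $K$ is invariant under invertible linear maps of a single block. A uniformly random such map makes a given coordinate of a given nonzero vector equal to $1$ with probability above $1/2$.

Our main object is the worst-case error rate for long messages,
$$P^*=P^*(\alpha,\tau,l,\lambda)=\limsup_{k\to\infty}\ \sup_{\text{schedules}}\mathrm{PER}.$$
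All lower bounds use the *lock-step schedule*. It has $n=\lceil(1+\lambda)k\rceil$ rounds, and in each round links $1,\dots,l$ deliver one packet each, in that order. It is one of the worst-case schedules considered in [4].

## III. CC with Small Apertures

We first measure how much of each chunk crosses the network. The lemmas of this section hold for every $\tau$.

Regard the $\omega$-packets on link 1 as formal variables. Every $\omega$-packet is a combination of them, and we call its coefficient vector its *transfer vector*. Let $D_\omega$ be the rank of the transfer vectors of the $\omega$-packets at the sink.

The source coefficients are independent of the transfer vectors, and linearly independent combinations of independent uniform vectors are again independent and uniform. This gives the following fact, also used in [5].

**(F)** Given $(D_\omega)$, the row space at the sink is distributed as the span of independent random rows, of which $D_\omega$ are uniform on the vectors supported in chunk $\omega$.

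Fix $n$ disjoint paths in the schedule. Let $L$ be the set of their transmissions, and $L_i$ the $n$ of them on link $i$. At interior node $i$, order $L_i$ by arrival time and $L_{i+1}$ by departure time. The first $t$ departures lie on $t$ different paths, so the first $t$ arrivals are available to the $t$th departure. The departure order and arrival order of one link may differ.

We define a *queue model*. Its inputs are a set $S\subseteq L$, a set $A\subseteq S\cap L_1$, and nonnegative integers $y=(y_1,\dots,y_{l-1})$. It uses independent uniform variables $U_e\in(0,1)$. On link 1, the transmissions in $A$ are *marked*. The nodes $i=1,\dots,l-1$ are then processed in turn. Node $i$ starts a counter at $Y=y_i$ and does the following for $t=1,\dots,n$.

1. If its $t$th arrival is marked, it increases $Y$ by one.
2. If its $t$th departure $e$ belongs to $S$ and $U_e\le1-2^{-Y}$, it marks $e$ and decreases $Y$ by one.

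Let $W(S,A,y)$ be the number of marks on link $l$, and put $W(S)=W(S,S\cap L_1,0)$.

**Lemma 1.** *Condition on all labels. If every transmission in $S\subseteq L$ has label $\omega$, then $D_\omega$ stochastically dominates $W(S)$.*

*Proof.* We mark actual packets so that the marked packets on each link have linearly independent transfer vectors. On link 1, mark $S\cap L_1$. Reveal the remaining coefficients link by link, and in departure order on each link.

Suppose that the $t$th departure $e$ of a node is in $S$. Suppose also that $j$ of the first $t$ arrivals, and $j-Y$ of the earlier departures, are marked. The transfer vector of $e$ is uniform on a space of dimension at least $j$. It therefore lies in the span of the earlier marked departures with conditional probability at most $2^{-Y}$.

If it lies outside that span, mark $e$ with a probability chosen to make the total conditional probability of marking exactly $1-2^{-Y}$. The marks then have the law of the queue model, and those on link $l$ number at most $D_\omega$. ∎

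To bound $W$, put $\beta=1/(q-1)$ and define
$$g(u)=\sum_{j\ge0}\frac{u}{2^j-u},\qquad\varphi=\sup_{0<u<1}\big\{\mu u-(l-1)(g(u)+\beta u)\big\},\qquad r=\frac\varphi s.$$
Separating the term $j=0$ gives
$$\frac u{1-u}\le g(u)\le\frac u{1-u}+2.\tag{3}$$

**Lemma 2.** *Let $S$ contain each element of $L$ independently with probability $1/q$. Then $\mathbb Ez^{W(S)}\le e^{-(1-z)\varphi}$ for $0<z\le1$.*

*Proof.* *Step 1: monotonicity.* Fix $S$ and the $U_e$, and compare two runs, the second with larger $A$ and $y$. By induction, the second run always has counters at least as large, and marks everything that the first marks. Indeed, a departure is marked in the second run alone only if that run's counter is strictly larger, so the order of the counters is preserved.

Write $|y|=\sum_iy_i$. The number $W(S,A,y)-|y|$ equals $|A|$ minus the sum of the final counters. Hence
$$W(S)\ge W(S,A,0)\ge W(S,A,y)-|y|.\tag{4}$$

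*Step 2: stationarity.* Fix $u\in(0,1)$ and put $a=u/(q-1+u)$. Then $u/q\le a\le1/q$ and $a/(1-a)=\beta u$. Thin $S\cap L_1$ to a set $A$ that contains each element of $L_1$ independently with probability $a$. Define
$$w_j=\prod_{i=1}^j\frac{1+\beta2^{-i}}{1-2^{-i}},\qquad Z(u)=\sum_{j\ge0}w_ju^j,\qquad\pi_u(j)=\frac{w_ju^j}{Z(u)},$$
with $\pi_u(-1)=0$. The $w_j$ are bounded, so $Z(u)$ is finite.

A departure that finds the counter at $j$ is marked with probability $\sigma_j=(1-2^{-j})/q$. For $j\ge1$,
$$\frac{\pi_u(j)}{\pi_u(j-1)}=\frac a{1-a}\cdot\frac{1-\sigma_j}{\sigma_j}.$$
Suppose a counter has law $\pi_u$ and the next arrival is marked independently with probability $a$. After the arrival, the counter has law $\rho(j)=(1-a)\pi_u(j)+a\pi_u(j-1)$. The last display gives, for all $j\ge0$,
$$\rho(j)\sigma_j=a\pi_u(j-1),\qquad\rho(j)(1-\sigma_j)=(1-a)\pi_u(j).$$
So the departure is marked with probability $a$, and the new counter has law $\pi_u$ and is independent of this mark.

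By induction on $t$, independent Bernoulli($a$) arrival marks produce independent Bernoulli($a$) departure marks. This property survives the fixed permutation from departure order to arrival order, so it passes from node to node. Thus, if the $y_i$ are independent with law $\pi_u$, then $W(S,A,y)$ is binomial with parameters $n$ and $a$.

*Step 3: change of measure.* Average (4) over independent $y_i$ with law $\pi_{zu}$. Since $\pi_{zu}(j)z^{-j}=\pi_u(j)Z(u)/Z(zu)$, Step 2 gives
$$\mathbb Ez^{W(S)}\le\Big(\frac{Z(u)}{Z(zu)}\Big)^{l-1}\big(1-a(1-z)\big)^n.$$
The last factor is at most $e^{-(1-z)\mu u}$, because $na\ge\mu u$.

The recurrence $w_j(1-2^{-j})=w_{j-1}(1+\beta2^{-j})$ yields $(1-u)Z(u)=(1+\beta u/2)Z(u/2)$. Iterating,
$$Z(u)=\prod_{j\ge0}\frac{1+\beta u2^{-j-1}}{1-u2^{-j}}.$$
Applying $\ln(1+x)\le x$ to each ratio of corresponding factors gives
$$\ln\frac{Z(u)}{Z(zu)}\le(1-z)\big(g(u)+\beta u\big).$$
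Optimizing over $u$ completes the proof. ∎

Different chunks compete for the same transmissions, so their ranks are dependent. The next lemma shows that, for our purposes, they may be treated as independent Poisson variables of mean $\varphi$.

**Lemma 3.** *For every schedule, every set $\Omega$ of chunks and $0<z\le1$,*
$$\mathbb E\prod_{\omega\in\Omega}z^{D_\omega}\le e^{-(1-z)\varphi|\Omega|}.$$

*Proof.* For a fixed $S\subseteq L$, let $h(S)=\min_{S'\subseteq S}\mathbb Ez^{W(S')}$. The minimum makes $h$ nonincreasing in $S$, whatever reordering occurs.

Let $S_\omega$ be the set of transmissions in $L$ with label $\omega$. Given the labels, the $D_\omega$ are independent. Lemma 1, applied to every subset of $S_\omega$, gives $\mathbb E[z^{D_\omega}\mid\text{labels}]\le h(S_\omega)$.

The indicators that transmission $e$ has label $\omega$ form independent multinomial vectors, and so are negatively associated [18]. In particular, for nonnegative nonincreasing functions of disjoint sets of these indicators, the mean of the product is at most the product of the means. Therefore
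$$\mathbb E\prod_{\omega\in\Omega}z^{D_\omega}\le\prod_{\omega\in\Omega}\mathbb Eh(S_\omega)\le\prod_{\omega\in\Omega}\mathbb Ez^{W(S_\omega)},$$
and Lemma 2 applies. ∎

We turn this into error bounds with the function
$$I(x)=\max_{0\le\theta\le\ln2}\{x(1-e^{-\theta})-\theta\}.$$
It is continuous, convex and nondecreasing. It vanishes on $[0,1]$, equals $x-1-\ln x$ on $[1,2]$, and is at most $(x-1)^2/2$ for $x\ge1$.

For $0\le\theta\le\ln2$ and all real $v$, we have $\min\{1,2^v\}\le e^{\theta v}$. Lemma 3 with $z=e^{-\theta}$ thus gives, for $m\ge1$,
$$\mathbb E\min\big\{1,\,2^{ms-\sum_{\omega\in\Omega}D_\omega}\big\}\le\exp\big(-ms\,I(r|\Omega|/m)\big).\tag{5}$$

We also record that
$$\lambda\le1,\quad s\ge40l/\lambda^2\quad\Longrightarrow\quad r\ge1+\lambda/2,\quad I(r)\ge I(1+\lambda/2)\ge\lambda^2/12.\tag{6}$$
To see this, take $u=(1+3\lambda/4)/(1+\lambda)$. Then $1-u\ge\lambda/8$, so (3) gives $g(u)+\beta u\le8/\lambda+2\le10/\lambda$. Hence $r\ge1+3\lambda/4-10l/(\lambda s)\ge1+\lambda/2$. The last inequality in (6) follows from $v-\ln(1+v)\ge v^2/3$ on $[0,1/2]$.

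**Theorem 1.** *For a CC over any schedule of capacity at least $(1+\lambda)k$,*
$$\mathrm{PER}\le e^{-\alpha I(r)},\qquad\mathrm{MER}\le qe^{-\alpha I(r)}.$$
*If $\lambda\le1$ and $\alpha\ge40l/\lambda^2$, then $I(r)\ge\lambda^2/12$.*

*Proof.* By (F), given the ranks, a nonzero vector supported in chunk $\omega$ lies in $K$ with probability $2^{-D_\omega}$. So the chunk fails with conditional probability at most $\min\{1,2^{\alpha-D_\omega}\}$. Apply (5), a union bound over the chunks, and (6). ∎

## IV. OCC with Small Apertures

The analysis in [4] asks whether groups of consecutive chunks can be decoded in isolation, and this is where the rank conjecture enters. We count the kernel vectors that could make a block bad instead. A connected kernel vector spanning $m$ blocks has $ms$ degrees of freedom, but must satisfy the equations of $m+\tau-1$ chunks. Accordingly, define
$$\Lambda_m(x)=m\,I\Big(\frac{x(m+\tau-1)}m\Big)=\max_{0\le\theta\le\ln2}\big\{(m+\tau-1)x(1-e^{-\theta})-m\theta\big\}.$$
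The second form shows that
$$\Lambda_m(x)\ge(m+\tau-1)I(x).\tag{7}$$

**Theorem 2.** *For $1\le\tau<q$ and any schedule of capacity at least $(1+\lambda)k$,*
$$\mathrm{PER}\le\mathrm{BER}\le\sum_{m=1}^{q-\tau}me^{-s\Lambda_m(r)}+e^{-kI(r)},\qquad\mathrm{MER}\le q\sum_{m=1}^{q-\tau}e^{-s\Lambda_m(r)}+e^{-kI(r)}.$$
*In particular, let $\lambda\le1$ and $\alpha\ge40\tau l/\lambda^2$, and put $\delta=1.1\exp(-\lambda\gamma/2-\lambda^2s/12)$. Then*
$$\mathrm{PER}\le\mathrm{BER}\le\delta+e^{-\lambda^2k/12},\qquad\mathrm{MER}\le q\delta+e^{-\lambda^2k/12}.$$

*Proof.* Call a chunk *active* for $x\in\mathbb F_2^k$ if $x$ is nonzero on it. By (F), if $\Omega$ is the set of active chunks, then
$$\Pr[x\in K\mid(D_\omega)]=2^{-\sum_{\omega\in\Omega}D_\omega}.$$

Let $G$ be the event that some $x\in K$ has all $q$ chunks active. For an arc $J$ of $m\le q-\tau$ blocks, let $G_J$ be the event that some $x\in K$ is supported in $J$ and has all the $m+\tau-1$ chunks that meet $J$ active. A conditional union bound over $x$, followed by (5), gives
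$$\Pr[G]\le e^{-kI(r)},\qquad\Pr[G_J]\le e^{-s\Lambda_m(r)}.$$

Suppose that block $b$ is bad and $G$ does not occur. Take $x\in K$ that is nonzero on $b$. It has an inactive chunk, and deleting the blocks of that chunk leaves a path of $q-\tau$ blocks. Divide the nonzero blocks of this path into maximal groups in which successive members are at distance at most $\tau-1$. No chunk contains members of two groups.

Let $x'$ equal $x$ on the group containing $b$, and zero elsewhere. On each chunk, $x'$ equals either $x$ or zero, so $x'\in K$. Let $J$ be the arc from the first to the last member of the group. A chunk that meets $J$ either contains an end of $J$ or consists of $\tau$ consecutive blocks inside $J$. In both cases it is active for $x'$. Hence $G_J$ occurs for an arc $J$ containing $b$.

There are $q$ arcs of length $m$, and $m$ of them contain $b$. This proves the general bounds.

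Under the additional assumptions, (6) and the choice $\theta=\ln(1+\lambda/2)$ give
$$\Lambda_m(r)\ge(\tau-1)\lambda/2+m\lambda^2/12.$$
Finally, $\eta=e^{-\lambda^2s/12}$ is at most $e^{-10/3}$, so $\sum_{m\ge1}m\eta^m=\eta/(1-\eta)^2\le1.1\eta$. ∎

For a direct comparison with [4], take $\tau\ge2$, $\lambda\le1$, $\epsilon\le1/e$, and the aperture (1) with implied constant at least $40$. Theorem 2 then gives $P^*\le\epsilon^{20(\tau-1)l^3/\lambda^2}$, where [4] conditionally guarantees $\epsilon^2$.

## V. Lower Bounds on the Error Rate

Decoding meets two obstacles. The first is that the source may send too few packets involving some part of the message.

**Theorem 3.** *For all $\lambda>0$ and $l,\tau,m\ge1$,*
$$P^*\ge\frac1{8m}e^{-x-\sqrt{2x}},\qquad\text{where }x=s\Lambda_m(1+\lambda).$$

*Proof.* Use the lock-step schedule with $q$ large. Fix an arc $J$ of $m$ blocks and put $N=ms$. Let $R_J$ count the packets on link 1 whose chunks meet $J$. Let $F_J$ be the event that their encoding vectors, restricted to $J$, do not span $\mathbb F_2^N$. On $F_J$, some block of $J$ is bad. By rotational symmetry and (2), $\mathrm{PER}\ge\Pr[F_J]/(2m)$.

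Given the labels, the restricted vectors are independent, and each is uniform on a subspace. Replacing one by a vector uniform on $\mathbb F_2^N$ cannot lower the probability of spanning. Indeed, the replacement matters only when the others span a hyperplane. A vector uniform on a subspace avoids a hyperplane with probability at most $1/2$, and a fully uniform vector attains this value.

For $R\ge N$, a set of $R$ independent uniform vectors spans with probability $\prod_{i=0}^{N-1}(1-2^{i-R})\le1-2^{N-1-R}$. Hence
$$\Pr[F_J\mid\text{labels}]\ge f(R_J),\qquad f(R)=\tfrac12\min\{1,2^{N-R}\}.\tag{8}$$

As $q\to\infty$, $R_J$ converges in law to a Poisson variable $R$ of mean $M=(m+\tau-1)\mu>N$. Put $\theta=\min\{\ln(M/N),\ln2\}$, so that $x=M(1-e^{-\theta})-\theta N$. Let $R'$ be Poisson with mean $Me^{-\theta}\ge N$. Comparing the two mass functions gives
$$\mathbb Ef(R)=\tfrac12e^{-x}\,\mathbb E\big[e^{\theta(R'-N)}\min\{1,2^{N-R'}\}\big].$$

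If $\theta=\ln2$, the expression in brackets always equals $e^{-\theta(N-R')^+}$. Otherwise it does so on $\{R'\le N\}$. In that case $R'$ has integer mean $N$, so this event has probability at least $1/2$.

In both cases $\mathbb E(N-R')^+\le\sqrt N/2$. Jensen's inequality, conditional on the relevant event, bounds the last expectation below by $\frac12e^{-\theta\sqrt N}$. Also $x\ge N(e^\theta-1-\theta)\ge N\theta^2/2$. Therefore
$$\mathbb Ef(R)\ge\tfrac14e^{-x-\sqrt{2x}},\tag{9}$$
which proves the theorem. ∎

The second obstacle is the loss of rank along the line. In the lock-step schedule, the spans of the transfer vectors of one chunk at successive nodes are nested. Let $H_1\ge\dots\ge H_l$ be their dimensions. A packet of this chunk on link 1 always increases $H_1$. On link $i\ge2$, it increases $H_i$ with probability $1-2^{-(H_{i-1}-H_i)}$.

Place round $t$ at time $t/q$, and let $q\to\infty$ with the other parameters fixed. For any fixed number of chunks, the times at which each link carries each chunk converge jointly to independent rate-one Poisson processes on $[0,\mu]$.

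The corresponding $D_\omega$ therefore converge in law to independent copies of $H_l(\mu)$. Here $(H_i(t))$ is the Markov chain started at zero in which $H_1$ increases at rate $1$, and $H_i$ increases at rate $1-2^{-(H_{i-1}-H_i)}$. The $D_\omega$ are uniformly integrable, because each is bounded by a binomial variable with parameters $n$ and $1/q$.

**Lemma 4.** *Let $X$ have finite variance $V$ and stochastically dominate $H_l(\mu)$. Then $P^*\ge1-\mathbb EX/s$. If moreover $\mathbb EX\le s-2d$ with $d>0$, then*
$$P^*\ge e^{-4V/d^2}\Big(1-\sum_{m\ge\tau}m2^{-dm}\Big).$$

*Proof.* At most $\sum_\omega D_\omega$ packets are recoverable, which gives the first claim.

For the second, we may assume that the right side is positive. Fix a packet $j$ in block $b$. Let $\mathcal E$ be the event that, for every $1\le m\le q$, the averages of $D_b,\dots,D_{b+m-1}$ and of $D_{b-1},\dots,D_{b-m}$ are both at most $s-d$. On $\mathcal E$, every arc $J$ containing $b$, including the whole cycle, satisfies $\sum_{\omega\in J}D_\omega\le(s-d)|J|$.

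Use the rows in (F). If $j$ is recoverable, then $e_j$ is a sum of some of these rows. Let $J$ be the maximal arc containing $b$ in the union of their chunks. Discarding the rows whose chunks lie outside $J$ leaves a set of rows with sum $e_j$, whose chunks cover exactly $J$. In particular $|J|\ge\tau$.

For a given $J$, at most $2^{\sum_{\omega\in J}D_\omega}$ sets of rows cover exactly $J$. The sum of each such set is uniform on $\mathbb F_2^{s|J|}$. Hence, on $\mathcal E$,
$$\Pr[j\text{ is recoverable}\mid(D_\omega)]\le\sum_{m\ge\tau}m2^{-dm}.$$

It remains to bound $\Pr[\mathcal E]$. Fix $M$, and first consider the constraints with $m\le M$. For a random walk $(T_m)$ with independent identically distributed steps, the Sparre Andersen identity [19, Section XII.7] states that
$$\Pr[T_m\le0\text{ for all }m\ge1]=\exp\Big(-\sum_{m\ge1}\frac{\Pr[T_m>0]}m\Big).$$
For steps distributed as $X-(s-d)$, Chebyshev's inequality gives $\Pr[T_m>0]\le V/(md^2)$. In the limit $q\to\infty$, the $2M$ ranks involved are independent and dominated by $X$. So the constraints with $m\le M$ hold with limiting probability at least $e^{-\pi^2V/(3d^2)}\ge e^{-4V/d^2}$.

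Now consider $m\ge M$. The $D_\omega$ are exchangeable, so the averages $\bar D_m$ in either direction form a martingale as $m$ decreases from $q$ to $M$. Doob's inequality gives
$$\Pr\Big[\max_{M\le m\le q}\bar D_m>s-d\Big]\le\frac{\mathbb E(\bar D_M-s+2d)^+}d.$$
As $q\to\infty$, the limit of the right side is at most $\sqrt{V/M}/d$. Letting $M\to\infty$ yields $\liminf_q\Pr[\mathcal E]\ge e^{-4V/d^2}$. ∎

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ such that, if $l\ge2$, $0<\lambda\le1$ and $\alpha\le\tau l/(50\lambda^2)$, then $P^*\ge\max\{\lambda/2,\epsilon_0\}$.*

*Proof.* Split $[0,\mu]$ into $h=\lfloor l/2\rfloor\ge l/3$ intervals of length $\nu=\mu/h$. Let $X_j$ and $X_j'$ count the Poisson points of links $2j-1$ and $2j$ in the $j$th interval. Since $H_{2j}\le H_{2j-1}\le H_{2j-2}$,
$$H_{2j}(j\nu)\le H_{2j-2}((j-1)\nu)+\min\{X_j,X_j'\},$$
where the first term on the right is read as zero for $j=1$. Thus $H_l(\mu)\le X:=\sum_j\min\{X_j,X_j'\}$. The summands are independent, and each has variance at most $2\nu$. So $V\le2\mu$.

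The difference $\Delta=X_j-X_j'$ has $\mathbb E\Delta^2=2\nu$ and $\mathbb E\Delta^4=2\nu+12\nu^2$. By Hölder's inequality,
$$\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{(\mathbb E\Delta^4)^{1/2}}=2\nu w,\qquad w=(1+6\nu)^{-1/2}.$$
Since $\mathbb E\min\{X_j,X_j'\}=\nu-\mathbb E|\Delta|/2$, we get $\mathbb EX\le\mu(1-w)$.

The assumption $s\le l/(50\lambda^2)$ gives
$$\lambda^2(1+6\nu)\le\lambda^2+0.36(1+\lambda)\le\tfrac49(1+\lambda)^2.$$
The last inequality holds at $\lambda=0$ and $\lambda=1$, and in between because the left side minus the right side is convex. Hence $\mu w\ge\frac32\lambda s$, and
$$s-\mathbb EX\ge\mu w-\lambda s\ge\max\{\lambda s/2,\ \mu w/3\}.$$
The first part of Lemma 4 now gives $P^*\ge\lambda/2$.

Since $1+6\nu\le7\mu$, we have $\mu w/3\ge\sqrt\mu/8$. The second part of Lemma 4 therefore applies with $d=\sqrt\mu/16$, and $V/d^2\le512$. As $d\ge1/16$ and $d\tau\ge\sqrt\alpha/16$,
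$$\sum_{m\ge\tau}m2^{-dm}\le2^{-\sqrt\alpha/32}\sum_{m\ge1}m2^{-m/32}.$$
This is at most $1/2$ once $\alpha$ exceeds an absolute constant $\alpha_0$, and then $P^*$ is bounded below by an absolute constant.

If $\alpha\le\alpha_0$, consider the $\tau$ chunks containing a given block. With limiting probability $e^{-\tau\mu}\ge e^{-2\alpha_0}$, the source sends none of them, and the whole block is lost. ∎

The proof of the bound $\lambda/2$ does not use the contents of the chunks. With $s$ read as the fixed ratio $k/q$, it applies to every overlap pattern and every linear precode, provided the labels are uniform and the interior nodes act as in Section II.

## VI. Comparison Results

We now combine the upper and lower bounds, first up to constants and then exactly in two limits.

**Theorem 5.** *Let $l\ge2$, $0<\lambda\le1$ and $0<\epsilon<\min\{\epsilon_0,e^{-6}\}$. The smallest aperture for which $P^*\le\epsilon$ is*
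$$\Theta\Big(\frac{l+\ln(1/\epsilon)}{\lambda^2}\Big)\quad\text{for }\tau=1,\qquad\quad\Theta\Big(\frac{\tau l}{\lambda^2}+\frac{\ln(1/\epsilon)}\lambda\Big)\quad\text{for }\tau\ge2.$$
*The implied constants are absolute.*

*Proof.* Sufficiency follows from Theorems 1 and 2, since $\gamma\ge\alpha/2$ when $\tau\ge2$.

Conversely, suppose $P^*\le\epsilon$. Theorem 4 gives $\alpha>\tau l/(50\lambda^2)$, and in particular $s\ge1/(25\lambda^2)$. Theorem 3 and $\sqrt{2x}\le x+1/2$ give $\ln(1/\epsilon)\le2x+\ln m+3$. Hence
$$\tfrac12\ln(1/\epsilon)\le2x+\ln m.$$

For $\tau=1$, take $m=1$. The right side is then at most $\lambda^2\alpha$.

For $\tau\ge2$, take $m=\lceil(\tau-1)/\lambda\rceil\le2(\tau-1)/\lambda$. Then
$$\Lambda_m(1+\lambda)\le mI\big((1+\lambda)^2\big)\le m(2\lambda+\lambda^2)^2/2.\tag{10}$$
So $x\le9\lambda\gamma$, while $\ln m\le2\gamma/(\lambda s)\le50\lambda\gamma$. It follows that $\ln(1/\epsilon)\le136\lambda\alpha$. ∎

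In particular, $\tau=2$ is within a constant factor of the best overlap parameter throughout this range. The gain from larger overlaps appears in the exponent
$$\Lambda(\lambda,\tau)=\frac1\tau\min_{m\ge1}\Lambda_m(1+\lambda).$$
By (7), the minimum exists and is positive.

**Theorem 6.** *Fix $\lambda>0$ and $\tau\ge1$, and write $\Lambda=\Lambda(\lambda,\tau)$.*

*(i) If $\alpha\to\infty$ and $l=o(\alpha)$, then $P^*=e^{-(\Lambda+o(1))\alpha}$.*

*(ii) Let $k\to\infty$, with $\alpha\sim c\ln k$ for some $c>0$, and $l=o(\ln k)$. If $c>1/\Lambda$, then $\mathrm{MER}\to0$ uniformly over schedules. If $c<1/\Lambda$, then $\mathrm{MER}\to1$ on the lock-step schedule.*

*Moreover, as $\lambda\to0$, we have $\Lambda(\lambda,1)\sim\lambda^2/2$, and $\Lambda(\lambda,\tau)\sim2\lambda(1-1/\tau)$ for fixed $\tau\ge2$.*

*Proof.* When $l=o(s)$, the definition of $\varphi$ gives $r\to1+\lambda$, uniformly in $q$. Choose $M$ with $MI(1+\lambda/2)>\tau\Lambda$. By (7), the terms with $m>M$ in the sums of Theorem 2 add up to $O(e^{-\Lambda\alpha})$. The term $e^{-kI(r)}$ is also $O(e^{-\Lambda\alpha})$ once $q\ge M$. Each of the remaining terms is at most $e^{-(\Lambda-o(1))\alpha}$, by continuity. This proves the upper bounds in (i) and (ii). Theorem 3, with a minimizing $m$, completes (i).

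Suppose now that $c\Lambda<1$, and keep this $m$. Choose $t=\lfloor q/(m+\tau-1)\rfloor=k^{1-o(1)}$ arcs of length $m$ such that no chunk meets two of them. Given the labels, their events $F_J$ are independent. By (8) and negative association,
$$1-\mathrm{MER}\le\mathbb E\prod_J\big(1-f(R_J)\big)\le\big(1-\mathbb Ef(R_J)\big)^t.$$
The variable $R_J$ is binomial with parameters $n$ and $(m+\tau-1)/q$. By Le Cam's inequality, its total variation distance from the Poisson variable in (9) is $O(s/q)=k^{-1+o(1)}$. Hence $\mathbb Ef(R_J)\ge k^{-c\Lambda-o(1)}$, and the right side tends to zero.

Finally, $\Lambda(\lambda,1)=I(1+\lambda)\sim\lambda^2/2$. For $\tau\ge2$, (10) gives $\tau\Lambda\le(2+o(1))\lambda(\tau-1)$. For the reverse inequality, let $\theta_\lambda$ be the positive root of $(1+\lambda)(1-e^{-\theta})=\theta$. Then $\theta_\lambda\sim2\lambda$. For small $\lambda$, choosing $\theta=\theta_\lambda$ gives $\Lambda_m(1+\lambda)\ge(\tau-1)\theta_\lambda$ for every $m$. ∎

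At a fixed aperture, a larger overlap means smaller blocks, and eventually the loss of rank along the line takes over. For long networks, this happens at the value
$$\kappa^*(\lambda)=\inf_{1/(1+\lambda)<u<1}\frac{g(u)}{(1+\lambda)u-1}$$
of the ratio $s/l$.

**Theorem 7.** *Fix $\lambda>0$. Let $l\to\infty$ and $\alpha/(\tau l)\to\kappa\in(0,\infty)$, where $\tau\ge1$ may vary with $l$.*

*(i) If $\kappa>\kappa^*(\lambda)$, then $P^*\le e^{-c\alpha}$ for all large $l$, with $c=c(\lambda,\kappa)>0$.*

*(ii) If $\kappa<\kappa^*(\lambda)$, then $P^*\to1$.*

*With $\xi=\sqrt{1+\lambda}-1$, we have $\xi^{-2}\le\kappa^*(\lambda)\le\xi^{-2}+2\xi^{-1}$. In particular, $\kappa^*(\lambda)\sim4/\lambda^2$ as $\lambda\to0$.*

*Proof.* (i) Choose $u$ and $r_0$ with $(1+\lambda)u-g(u)/\kappa>r_0>1$. Then $r\ge r_0$ for all large $l$ and $q$. Theorem 2 and (7) give
$$P^*\le e^{-\alpha I(r_0)}\big(1-e^{-sI(r_0)}\big)^{-2},$$
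which proves the claim with $c=I(r_0)/2$.

(ii) The positions $H_i(t)-i$ form the particle system $q$-TASEP [15], with parameter $1/2$, unit rates and step initial condition. (The letter in this name is unrelated to our $q$.) Its limit theorem is due to Ferrari and Vető [16] and, for the full parameter range, to Barraquand [17, Theorem 1]. It implies that, for each $u\in(0,1)$,
$$H_l\big(g'(u)\,l\big)/l\longrightarrow ug'(u)-g(u)\quad\text{in probability}.\tag{11}$$
In the notation of [17], $u=2^{-\theta}$, and the two functions of $u$ here are called $\kappa$ and $f$.

The function $g$ is convex, and $g'$ maps $(0,1)$ onto $(2,\infty)$. So (11) says that $H_l(tl)/l\to\psi(t)$ for every $t>2$, where
$$\psi(t)=\max_{0\le u<1}\{tu-g(u)\}.$$
The function $\psi$ is continuous and vanishes on $[0,2]$.

Since $\kappa<\kappa^*$, we have $\kappa((1+\lambda)u-1)<g(u)$ for every $u\in[0,1)$. Thus $\psi((1+\lambda)\kappa)<\kappa$. Choose $t>\max\{2,(1+\lambda)\kappa\}$ with $\psi(t)<\kappa$, and put $X=H_l(tl)$. For large $l$, $X$ dominates $H_l(\mu)$.

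The variable $X$ is at most the Poisson variable $H_1(tl)$, so $X/l\to\psi(t)$ in mean square as well. Lemma 4 therefore applies for large $l$ with $d=(\kappa-\psi(t))l/3$ and $V=o(d^2)$. Both factors in its bound tend to $1$.

For the estimates of $\kappa^*$, observe that
$$\frac{(1-u)((1+\lambda)u-1)}u=2+\lambda-(1+\lambda)u-\frac1u\le\xi^2.$$
Equality holds at $u=(1+\lambda)^{-1/2}$, where $(1+\lambda)u-1=\xi$. Both estimates now follow from (3). ∎

The constants in Theorems 2, 4 and 5 have not been optimized, and the proof gives a very small $\epsilon_0$. We have not determined the exact error exponent when $s/l$ stays bounded above the threshold. The rank conjecture of [4] is neither used nor settled here.

## References

[1] P. Maymounkov, N. J. A. Harvey and D. S. Lun, "Methods for efficient network coding," in *Proc. Allerton Conf.*, 2006.

[2] A. Heidarzadeh and A. H. Banihashemi, "Overlapped chunked network coding," in *Proc. IEEE ITW*, 2010; arXiv:0908.3234.

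[3] D. Silva, W. Zeng and F. R. Kschischang, "Sparse network coding with overlapping classes," in *Proc. NetCod*, 2009.

[4] A. Heidarzadeh and A. H. Banihashemi, "Analysis of overlapped chunked codes with small chunks over line networks," in *Proc. IEEE ISIT*, 2011; arXiv:1105.6288.

[5] A. Heidarzadeh and A. H. Banihashemi, "Network codes with overlapping chunks over line networks: A case for linear-time codes," arXiv:1105.5736.

[6] C. Studholme and I. F. Blake, "Random matrices and codes for the erasure channel," *Algorithmica*, vol. 56, 2010.

[7] A. Heidarzadeh and A. H. Banihashemi, "Coding delay analysis of dense and chunked network codes over line networks," arXiv:1207.6052.

[8] S. Yang and R. W. Yeung, "Batched sparse codes," arXiv:1206.5365.

[9] B. Tang, S. Yang, B. Ye, Y. Yin and S. Lu, "Expander chunked codes," arXiv:1307.5664.

[10] M. Dietzfelbinger and S. Walzer, "Efficient Gauss elimination for near-quadratic matrices with one short random block per row, with applications," arXiv:1907.04750.

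[11] D. S. Lun, M. Médard, R. Koetter and M. Effros, "On coding for reliable communication over packet networks," arXiv:cs/0510070.

[12] T. K. Dikaliotis, A. G. Dimakis, T. Ho and M. Effros, "On the delay of network coding over line networks," arXiv:0910.3975.

[13] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, vol. 24, 1976.

[14] E. Emrah, C. Janjigian and T. Seppäläinen, "Right-tail moderate deviations in the exponential last-passage percolation," arXiv:2004.04285.

[15] A. Borodin and I. Corwin, "Macdonald processes," *Probab. Theory Related Fields*, vol. 158, 2014.

[16] P. L. Ferrari and B. Vető, "Tracy–Widom asymptotics for $q$-TASEP," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 51, 2015.

[17] G. Barraquand, "A phase transition for $q$-TASEP with a few slower particles," *Stochastic Process. Appl.*, vol. 125, 2015; arXiv:1404.7409.

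[18] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
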